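\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setenumerate[1]{label=(\roman*)}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hC}{\widehat C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Minimax Learning Rates in $L_q$-Sobolev Norms\\ for Kernel Least-Squares Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fischer and Steinwart bounded the error of regularized kernel least squares in a scale of Hilbert norms between $L_2$ and the hypothesis space. Without adding any assumption on the kernel or the distribution, we bound the error in the stronger norms obtained by replacing $L_2$ with $L_q$, $2\le q<\infty$, and we determine the optimal rates. For periodic Sobolev kernels these are the $W^{t,q}$-norms. Our rates for the unchanged algorithm contain the theorem of Fischer and Steinwart as the case $q=2$. For $q>2$ they are polynomially faster than what that theorem implies, throughout its main regime, and no linear method has a better exponent. We then construct a nonlinear estimator that attains the minimax rate, which is in general faster still. It shrinks the least-squares solution by convex programs, takes values in the hypothesis space, and does not need to know the marginal distribution, although the norm depends on it.
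\end{abstract}

\section{Introduction}

Let $D=\{(x_i,y_i)\}_{i=1}^n$ consist of independent samples from an unknown distribution $P$ on $X\times\R$ with marginal $\nu$ on $X$. We want to estimate the regression function $f^*(x)=\E(y\,|\,x)$ with the help of a reproducing kernel Hilbert space (RKHS) $H$. The standard method is the least-squares support vector machine (LS-SVM), or kernel ridge regression,
\begin{equation}\label{eq:svm}
f_{D,\lambda}=\argmin_{f\in H}\Bigl\{\lambda\|f\|_H^2+\frac1n\sum_{i=1}^n\bigl(y_i-f(x_i)\bigr)^2\Bigr\}.
\end{equation}
Fischer and Steinwart \cite{FS} measured its error in the power norms $\|f\|_\gamma=\|T^{-\gamma/2}f\|_{L_2(\nu)}$, where $T$ is the integral operator of the kernel. They assume an eigenvalue decay of order $1/p$, an $L_\infty$-embedding of order $\alpha$, and a source condition of order $\beta$. Their main theorem then bounds the squared error by $n^{-(\beta-\gamma)/\max\{\beta+p,\alpha\}}$, up to a logarithm. Zhang, Li, and Lin \cite{ZLL} later showed that $f^*$ need not be bounded for this. In this paper we study the stronger norms
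\begin{equation}\label{eq:norm}
\|f\|_{\gamma,q}:=\|T^{-\gamma/2}f\|_{L_q(\nu)},\qquad 2\le q<\infty ,
\end{equation}
which are more sensitive to errors concentrated on small parts of the input space.

Two lines of earlier work bear on this question. The \emph{integral operator} technique \cite{CD,BM,LRRC,FS,ZLL} applies to arbitrary kernels and unknown $\nu$, but it works in Hilbert norms. It reaches \eqref{eq:norm} through an embedding, and we shall see that this loses a power of $n$. \emph{Multiscale} techniques \cite{Nem,DJKP,DJ,GLM,CGKPP} give optimal or nearly optimal $L_q$-rates. They rely, however, on the geometry of $X$ and on a known system of localized functions.

We show that the optimal rates can be attained without any geometry. Put $\theta=1-2/q$ and $\kappa=\gamma+\alpha\theta$. The squared error in the norm \eqref{eq:norm} decays polynomially, with the following exponents:
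\[
\underbrace{\frac{\beta-\kappa}{\max\{\beta+p,\alpha\}}}_{\text{from \cite{FS,ZLL}}}
\ \le\
\underbrace{\frac{\beta-\kappa}{\max\{\beta+2p/q,\alpha\}}}_{\text{LS-SVM, Theorem \ref{thm:svm}}}
\ \le\
\underbrace{\min\Bigl\{\frac{\beta-\kappa+p\theta}{\beta+p},\frac{\beta-\kappa}{\max\{\alpha,\beta\}}\Bigr\}}_{\text{shrunken LS-SVM, Theorem \ref{thm:main}}} .
\]
For $q=2$ all three equal the exponent of \cite{FS}. For $q>2$ the first inequality is strict if $\beta+p>\alpha$, and the second if $\beta+2p/q>\alpha$. We prove that the middle exponent is optimal among linear methods and that the last is optimal among all methods. The hard learning scenario $f^*\notin H$ and unbounded $f^*$ are included.

Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:res} states the results. Section~\ref{sec:besov} specializes them to Besov RKHSs, and Section~\ref{sec:comp} relates them, and the ideas we borrow, to the literature. The proofs are in Section~\ref{sec:proofs} and the appendix.

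\section{Preliminaries}\label{sec:pre}

We use the setting of \cite{FS,SS}. Thus $X$ is a measurable space and $H$ is a separable RKHS with a bounded measurable kernel $k$. We write $k_x=k(x,\cdot)$. The integral operator $T$ of $k$ on $L_2(\nu)$ has at most countably many positive eigenvalues $\mu_1\ge\mu_2\ge\dots$. Its eigenfunctions $e_i\in H$ can be chosen orthonormal in $L_2(\nu)$ and such that $(\mu_i^{1/2}e_i)$ is orthonormal in $H$. For $\nu$-almost all $x$, the function $k_x$ lies in the closed span of the $e_i$; see the proof of \cite[Lemma~6.5]{FS}. Our estimators are combinations of the $k_{x_i}$. We may therefore discard a null set, assume that $(\mu_i^{1/2}e_i)$ is a basis of $H$, and identify $f\in H$ with its class in $L_2(\nu)$.

For $b\ge0$ the \emph{power space} $[H]^b$ consists of all $f=\sum_ia_ie_i\in L_2(\nu)$ with
\[
\|f\|_b^2:=\sum_i\mu_i^{-b}a_i^2<\infty .
\]
For $f\in[H]^\gamma$ we put $T^{-\gamma/2}f=\sum_i\mu_i^{-\gamma/2}a_ie_i$ and define $\|f\|_{\gamma,q}\in[0,\infty]$ by \eqref{eq:norm}. If $\gamma>0$, the norm is infinite outside $[H]^\gamma$. If $\gamma=0$, it is the $L_q(\nu)$-norm. Note that $\|f\|_\gamma=\|f\|_{\gamma,2}\le\|f\|_{\gamma,q}$.

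Let $\delta$ be the empirical measure of $x_1,\dots,x_n$. We use the covariance operators on $H$ and the operator $S:\R^n\to H$ given by
\[
C=\int k_x\otimes k_x\,d\nu(x),\qquad \hC=\int k_x\otimes k_x\,d\delta(x),\qquad Sc=\frac1n\sum_{i=1}^nc_ik_{x_i},
\]
and we abbreviate $C_u=C+u$ and $\hC_u=\hC+u$. Then $SS^*=\hC/n$ and $f_{D,\lambda}=\hC_\lambda^{-1}Sy$. Moreover, $Ce_i=\mu_ie_i$, so $\|f\|_b=\|C^{(1-b)/2}f\|_H$ for $f\in H$ and $0\le b\le1$. Finally, $|\cdot|_q$ is the $\ell_q$-norm of a vector and $\ell_n:=\log(n)/n$.

\section{Main Results}\label{sec:res}

We take four assumptions from \cite{FS}. For $0<p\le\alpha\le1$, $0<\beta\le2$, and constants $Q,A,B,\sigma,L>0$ they read
\begin{gather}
\mu_i\le Q\,i^{-1/p}\quad\text{for all }i,\tag{EVD}\label{EVD}\\
\textstyle\sum_i\mu_i^\alpha e_i^2(x)\le A^2\quad\text{for $\nu$-almost all }x,\tag{EMB}\label{EMB}\\
f^*\in[H]^\beta\quad\text{and}\quad\|f^*\|_\beta\le B,\tag{SRC}\label{SRC}\\
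\E\bigl(|y-f^*(x)|^m\,\big|\,x\bigr)\le\tfrac12m!\,\sigma^2L^{m-2}\quad\text{for all $m\ge2$ and $\nu$-almost all }x.\tag{MOM}\label{MOM}
\end{gather}
By \cite[Theorem~6.1]{FS}, \eqref{EMB} is equivalent to $\|[H]^\alpha\hookrightarrow L_\infty(\nu)\|\le A$. We do not assume that $f^*$ is bounded. The parameters of the norm satisfy
\begin{equation}\tag{PAR}\label{PAR}
\gamma\ge0,\qquad 2\le q<\infty,\qquad \theta:=1-2/q,\qquad \kappa:=\gamma+\alpha\theta\le1,\qquad\kappa<\beta .
\end{equation}
For $q=2$ this is the full range of \cite[Theorem~3.1]{FS}. In general, $\kappa$ is the smallest index for which \eqref{EMB} guarantees a bound $\|\cdot\|_{\gamma,q}\le K\|\cdot\|_\kappa$; see \eqref{eq:emb} and \eqref{eq:seq}. Thus \eqref{PAR} ensures that $f^*$ and the elements of $H$ have finite norm.

Unless stated otherwise, all constants depend only on $p,\alpha,\beta,\gamma,q,Q,A,B,\sigma,L$. This includes those hidden in $\lesssim$, in $\asymp$, and in the phrase ``for large $n$''. We fix three sufficiently large such constants $K_0,K_1,K_2\ge1$, in this order. They are specified in Lemmas~\ref{lem:design}, \ref{lem:residual}, and \ref{lem:tube}.

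\begin{thm}[$(\gamma,q)$-Learning Rates for LS-SVMs]\label{thm:svm}
Assume \eqref{EVD}, \eqref{EMB}, \eqref{SRC}, \eqref{MOM}, and \eqref{PAR}. There are $K,c>0$ such that the following holds for large $n$.
\begin{enumerate}
\item If $\beta+2p/q\le\alpha$ and $\lambda_n=(K_0\ell_n)^{1/\alpha}$, then with probability at least $1-K/\log n$
\[
\|f_{D,\lambda_n}-f^*\|_{\gamma,q}^2\le K\,\ell_n^{\frac{\beta-\kappa}{\alpha}} .
\]
\item If $\beta+2p/q>\alpha$ and $\lambda_n\asymp n^{-1/(\beta+2p/q)}$, then with probability at least $1-n^{-c}$
\[
\|f_{D,\lambda_n}-f^*\|_{\gamma,q}^2\le K\,n^{-\frac{\beta-\kappa}{\beta+2p/q}} .
\]
\end{enumerate}
\end{thm}

For $q=2$ this recovers the rates of \cite{FS,ZLL}; the new content is the case $q>2$. The underlying bound for general $\lambda$ is \eqref{eq:finite}.

For $q>2$ a nonlinear method can do better. Define the target rate and a variance function by
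\begin{equation}\label{eq:rate}
R_n:=n^{-\frac{\beta-\kappa+p\theta}{\beta+p}}+\ell_n^{\frac{\beta-\kappa}{\max\{\alpha,\beta\}}},\qquad V(u):=\frac{1}{n\,u^{\kappa+2p/q}} .
\end{equation}
The \emph{shrunken LS-SVM} $\hat f_D$ is computed in three steps.

\emph{Step 1: pilot.} Put $\lambda=(K_0\ell_n)^{1/\max\{\alpha,\beta\}}$. If $\beta<\alpha$, clip the labels to $[-M,M]$, where $M=K_1\lambda^{(\beta-\alpha)/2}$. Otherwise leave them unchanged. Let $\bar f$ be the LS-SVM \eqref{eq:svm} for these labels and this $\lambda$.

\emph{Step 2: spectral blocks.} Let $J\ge0$ be the smallest integer with $V(2^J\lambda)\le R_n$, and put $\lambda_j=2^{J-j}\lambda$ for $0\le j\le J$. Let $\Pi_0$ be the spectral projection of $\hC_\lambda$ for $[\lambda_0,\infty)$. For $1\le j\le J$ let $\Pi_j$ be the one for $[\lambda_j,2\lambda_j)$. These projections sum to the identity.

\emph{Step 3: shrinkage.} For $1\le j\le J$ put
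\[
t_j=K_2\bigl(j\,\lambda_j^{-\gamma-\alpha}/n\bigr)^{1/2},\qquad\dist_j(g)=\bigl\|(|g|-t_j)_+\bigr\|_{L_q(\delta)},
\]
and define
\begin{equation}\label{eq:program}
h_j=\argmin\Bigl\{\|h\|_H:\ h\in\ran\Pi_j,\ \dist_j\bigl(\hC_\lambda^{-\gamma/2}(\Pi_j\bar f-h)\bigr)\le2^{-j}R_n^{1/2}\Bigr\}.
\end{equation}
The estimator is $\hat f_D=\Pi_0\bar f+\sum_{j=1}^Jh_j$.

The number $\dist_j(g)$ is the $L_q(\delta)$-distance from $(g(x_i))_i$ to the cube $[-t_j,t_j]^n$. So the feasible set in \eqref{eq:program} is closed and convex, and it contains $\Pi_j\bar f$. The minimizer is therefore unique. It lies in the span of the $k_{x_i}$, since the constraint ignores components in $\ker\hC$. Computing $\hat f_D$ takes one eigendecomposition of the Gram matrix and $O(\log n)$ finite-dimensional convex programs. The tuning uses the parameters and constants of the assumptions, but not $\nu$ or the eigenfunctions.

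\begin{thm}[Optimal $(\gamma,q)$-Learning Rates]\label{thm:main}
Assume \eqref{EVD}, \eqref{EMB}, \eqref{SRC}, \eqref{MOM}, and \eqref{PAR} with $q>2$. There are $K,c>0$ such that for large $n$, with probability at least $1-n^{-c}$,
\[
\|\hat f_D-f^*\|_{\gamma,q}^2\le K\,R_n .
\]
\end{thm}

The first exponent in $R_n$ equals $\bigl(\beta-\gamma-(\alpha-p)\theta\bigr)/(\beta+p)$. For $\beta\ge\alpha$ the first term dominates exactly when
\[
q<q^*:=2\,\frac{\beta+\alpha}{\gamma+\alpha}.
\]
In particular, if $\alpha=p\le\beta$, the rate $n^{-(\beta-\gamma)/(\beta+p)}$ of \cite{FS} is attainable, without even a logarithmic loss, in each of the stronger norms $\|\cdot\|_{\gamma,q}$ with $q<q^*$.

We turn to optimality. A learning method is \emph{linear} if $f_D=\sum_iy_i\varphi_i$, where the $\varphi_i\in L_2(\nu)$ depend on the data only through $x_1,\dots,x_n$. This covers all spectral algorithms with a deterministic regularization parameter.

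\begin{thm}[$(\gamma,q)$-Lower Rates]\label{thm:lower}
Let $0<p\le\alpha\le1$, $0<\beta\le2$, and $B,\sigma,L>0$, and assume \eqref{PAR}. Let $\nu$ be the Lebesgue measure on $[0,1)$. There are $Q,c>0$ such that, for large $n$ and $1\le\tau\le\log n$, each of the following statements holds for an RKHS satisfying \eqref{EVD} and \eqref{EMB} with $A=1$.
\begin{enumerate}
\item For every learning method there is a $P$ with marginal $\nu$, satisfying \eqref{SRC} and \eqref{MOM}, such that with probability at least $e^{-\tau}/2$
\[
\|f_D-f^*\|_{\gamma,q}^2\ge c\Bigl(n^{-\frac{\beta-\kappa+p\theta}{\beta+p}}+\ell_n^{\frac{\beta-\kappa}{\beta}}+(\tau/n)^{\frac{\beta-\kappa}{\alpha}}\Bigr).
\]
\item For every linear learning method there is such a $P$ for which, with probability at least $1/32$,
\[
\|f_D-f^*\|_{\gamma,q}^2\ge c\,n^{-\frac{\beta-\kappa}{\max\{\beta+2p/q,\alpha\}}} .
\]
\end{enumerate}
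The methods may depend on $H$ and $\nu$. If $p<\alpha$, one RKHS, with $\mu_i\asymp i^{-1/p}$, serves for both statements and all $n$ and $\tau$.
\end{thm}

Taking for $\tau$ a small multiple of $\log n$ shows that $R_n$, logarithm included, is the minimax rate for guarantees that hold with probability $1-n^{-c}$. It is also the minimax rate for a small constant failure probability if $\beta\ge\alpha$ or if its first term dominates. In the remaining case our bounds for constant failure probability differ by a logarithmic factor. By (ii), a linear method can attain the minimax exponent if and only if $q=2$ or $\beta+2p/q\le\alpha$.

Optimality refers here to the worst case under the four assumptions; a particular pair $(H,\nu)$ may allow faster rates. For $\beta<\alpha$ the regression functions in Theorem~\ref{thm:lower} need not be uniformly bounded, and we do not claim optimality on the bounded subclass.

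\begin{rem}[Weak Embedding]\label{rem:weak}
By \cite[Lemma~6.5]{FS}, \eqref{EMB} implies
\begin{equation}\tag{EMB$'$}\label{wEMB}
\|C_u^{-1/2}k_x\|_H^2=\sum_i\frac{\mu_i}{\mu_i+u}e_i^2(x)\le A^2u^{-\alpha}\quad\text{for all $u>0$ and $\nu$-almost all }x.
\end{equation}
The proof of Theorem~\ref{thm:svm} uses only \eqref{wEMB}. So does the proof of Theorem~\ref{thm:main} unless $\beta=\alpha$.
\end{rem}

\begin{rem}[Power Norms]\label{rem:power}
If the first term of $R_n$ dominates, shrinkage costs nothing in the norms of \cite{FS}. For every $0\le b\le1$ with $b<\beta$, the same estimator satisfies $\|\hat f_D-f^*\|_b^2\lesssim n^{-(\beta-b)/(\beta+p)}$ with probability at least $1-n^{-c}$.
\end{rem}

\begin{rem}[The Case $q=\infty$]\label{rem:infty}
Let $\gamma=0$ and $\beta>\alpha$. As $q\to\infty$, our exponents tend to $(\beta-\alpha)/\beta$. For $q=\infty$, however, the smaller exponent $(\beta-\alpha)/(\beta+p)$ of \cite[Remark~3.4]{FS} cannot be improved uniformly under the four assumptions. So the restriction $q<\infty$ is necessary.
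\end{rem}

\section{Example: Besov RKHSs}\label{sec:besov}

Let $X\subseteq\R^d$ be a bounded domain with smooth boundary, let $H=B^r_{2,2}(X)$ with $r>d/2$, and let $\nu$ have a Lebesgue density that is bounded above and away from zero. Then \eqref{EVD} holds with $p=d/(2r)$, and $[H]^b\cong B^{br}_{2,2}(X)$ for $0\le b\le1$; see \cite[Section~4]{FS}. The Gagliardo--Nirenberg inequality $\|f\|_\infty\lesssim\|f\|_H^p\|f\|_{L_2(\nu)}^{1-p}$ and Young's inequality give $f(x)^2\lesssim u^{-p}\|C_u^{1/2}f\|_H^2$. By duality, \eqref{wEMB} holds with $\alpha=p$.

\begin{cor}[$W^{t,q}$-Learning Rates]
In this setting assume \eqref{MOM} and $\|f^*\|_{B^s_{2,2}(X)}\le B$ with $0<s<r$. Let $t\ge0$ be an integer and let $2\le q<\infty$ satisfy $s':=s-t-d/2+d/q>0$. The following bounds hold for large $n$ with probability at least $1-n^{-c}$. The constants also depend on $X$, $H$, and the density bounds.
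\begin{enumerate}
\item For $\lambda_n\asymp n^{-r/(s+d/q)}$ we have $\|f_{D,\lambda_n}-f^*\|^2_{W^{t,q}(X)}\lesssim n^{-s'/(s+d/q)}$.
\item If $q>2$, $s\ne d/2$, and $t=0$, then
\[
\|\hat f_D-f^*\|^2_{W^{t,q}(X)}\lesssim n^{-\frac{s-t}{s+d/2}}+\ell_n^{\frac{s'}{\max\{s,d/2\}}} .
\]
\end{enumerate}
On the torus with uniform $\nu$ and $T=(1-\Delta)^{-r}$, statement (ii) holds for $t>0$ as well.
\end{cor}

\begin{proof}
Use Remark~\ref{rem:weak} with $\alpha=p$, $\beta=s/r$, and $\gamma=t/r$, so that $\beta-\kappa=s'/r$. For $t=0$, and on the torus for all $t$, the $(\gamma,q)$-norm is equivalent to the $W^{t,q}$-norm. This gives (ii). For (i), note that $s'>0$ implies $\beta+2p/q>\alpha$. The only property of $T^{-\gamma/2}$ used in the proof of Theorem~\ref{thm:svm} is that it maps $[H]^\kappa$ boundedly into $[H]^{\alpha\theta}$. Every partial derivative of order at most $t$ has this property.
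\end{proof}

The Besov rates of \cite{FS} and Sobolev's embedding give the exponent $s'/(s+d/2)$. For $d=s=1$ and the $L_4$-norm this is $1/2$, whereas (i) gives $3/5$ and (ii) gives $2/3$. For $s>d/2$ the rate in (ii) is the classical minimax rate \cite{Nem,DJKP}. Here it follows from spectral assumptions alone.

\section{Comparison}\label{sec:comp}

Table~\ref{tab} collects the exponents for a general RKHS.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|c|l}
\emph{Result}&\emph{Exponent}&\emph{Example}&\emph{Optimal among}\\\hline\hline
\cite{FS,ZLL} with \eqref{eq:emb}&$\frac{\beta-\kappa}{\max\{\beta+p,\alpha\}}$&$1/2$&\\
Theorem~\ref{thm:svm}&$\frac{\beta-\kappa}{\max\{\beta+2p/q,\alpha\}}$&$4/7$&linear methods\\
Theorem~\ref{thm:main}&$\min\bigl\{\frac{\beta-\kappa+p\theta}{\beta+p},\frac{\beta-\kappa}{\max\{\alpha,\beta\}}\bigr\}$&$5/8$&all methods
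\end{tabular}
\caption{Exponents of the squared $(\gamma,q)$-error, ignoring logarithms. The example is $p=1/4$, $\alpha=1/2$, $\beta=3/4$, $\gamma=0$, $q=4$.}\label{tab}
\end{table}

\textbf{Integral operator techniques.} Power norm rates were proved in \cite{BM} for $f^*\in H$, in \cite{LRRC} without an embedding property, and in \cite{FS,ZLL} with one. They have recently been extended to random projections \cite{WW}. These results control $\|\cdot\|_{\gamma,q}$ through $\|\cdot\|_\kappa$. For $\beta+p>\alpha$ the $\kappa$-rate is already optimal \cite[Theorem~2]{ZLL}, so no better power norm bound could yield our rates. For bounded labels, Jun, Cutkosky, and Orabona \cite{JCO} obtain $L_2$-rates that do not involve $\alpha$. This is consistent with Theorem~\ref{thm:lower}, which allows unbounded regression functions.

\textbf{Uniform bounds.} Sharp $L_\infty$-rates are known under additional structure. Tuo and Zou \cite{TZ} treat Sobolev RKHSs with $f^*\in H$ and observe that the best $\lambda$ is smaller than for the $L_2$-norm. Hou and Li \cite{HL} treat H\"older targets with wavelet and Gaussian kernels. Closest to Theorem~\ref{thm:svm} is the work of Cheng, Chen, and Lin \cite{CCL} on gradient flow. They assume a H\"older continuous kernel on a compact subset of $\R^d$, \eqref{EMB} for all $\alpha>p$, and $\beta>p$. In that setting, interpolating their bound with the $L_2$-bound gives the exponent of Theorem~\ref{thm:svm} for $\gamma=0$, up to an arbitrarily small loss. All these estimators are linear. To our knowledge, the minimax rate for $2<q<\infty$ under the assumptions of \cite{FS} had not been determined, even for $\gamma=0$.

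\textbf{Multiscale techniques.} On Euclidean domains, the change of regime in $q$ and the suboptimality of linear methods go back to Nemirovski \cite{Nem}. So does the idea of minimizing a norm subject to multiscale constraints; see also \cite{GLM}. Thresholds proportional to $\sqrt j$ come from wavelet estimation \cite{DJKP,DJ}. Spectral frames have been used on metric spaces with heat kernel bounds \cite{CGKPP} and on graphs built from the data \cite{GBL}. Our proofs borrow two further tools. Lemma~\ref{lem:lieb} is a version of the inequalities of Lieb \cite{Lieb} and Rumin \cite{Rumin} for orthonormal systems. Lemma~\ref{lem:sampling} is a one-sided relative of a result of Gu\'edon and Rudelson \cite{GR}, which we prove by the PAC-Bayesian margin argument of \cite{LST,McA}. The main new step is Lemma~\ref{lem:transfer}. It passes from an empirical norm, which the estimator can control, to the unknown norm $\|\cdot\|_{\gamma,q}$ at a cost no larger than the minimax rate.

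\section{Proofs}\label{sec:proofs}

We first record two consequences of the assumptions. By \cite[Lemma~6.3]{FS} for $p<1$, and by integrating \eqref{wEMB} for $p=1$,
\begin{equation}\label{eq:effdim}
\tr(CC_u^{-1})=\int\|C_u^{-1/2}k_x\|_H^2\,d\nu(x)\lesssim u^{-p}.
\end{equation}
Since $\mu_i/(\mu_i+u)\ge1/2$ for $\mu_i\ge u$, \eqref{wEMB} also gives
\begin{equation}\label{eq:block}
\sum_{i:\,\mu_i\ge u}e_i^2(x)\le2A^2u^{-\alpha}.
\end{equation}
Throughout, $n$ is large, and ``with high probability'' means with probability at least $1-n^{-c}$ for some $c>0$. We put $\lambda_*=(K_0\ell_n)^{1/\alpha}$ and $\varepsilon_i=y_i-f^*(x_i)$. Given the inputs, the $\varepsilon_i$ are independent and centered and obey the bounds in \eqref{MOM}.

\subsection{Some Bounds}

The first lemma is the reason why $p$ can be replaced by $2p/q$.

\begin{lem}[Square Functions]\label{lem:lieb}
Let $g_1,\dots,g_N\in[H]^{\alpha\theta}$ satisfy $\|\sum_lc_lg_l\|_{\alpha\theta}^2\le U|c|_2^2$ for all $c\in\R^N$. Then
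\[
\int\Bigl(\sum_lg_l^2\Bigr)^{q/2}d\nu\lesssim U^{q/2-1}\sum_l\|g_l\|_{\alpha\theta}^2 .
\]
In particular, the case $N=1$ gives
\begin{equation}\label{eq:emb}
\|g\|_{L_q(\nu)}\lesssim\|g\|_{\alpha\theta}\qquad\text{and}\qquad\|f\|_{\gamma,q}\lesssim\|f\|_\kappa .
\end{equation}
\end{lem}

\begin{proof}
For $q=2$ both sides are equal, so let $q>2$. Let $P_j$ be the projection onto the span of the $e_i$ with $2^{-j}\le\mu_i<2^{1-j}$, and put $F_j(x)=(P_jg_l(x))_l\in\R^N$. For $|c|_2\le1$, the Cauchy--Schwarz inequality and \eqref{eq:block} give
\[
\langle c,F_j(x)\rangle^2\le U\sum_{2^{-j}\le\mu_i<2^{1-j}}\mu_i^{\alpha\theta}e_i^2(x)\le4A^2U\,2^{j\alpha(1-\theta)}=:b_j^2 .
\]
Thus $|F_j|_2\le b_j$. Since $(1-\theta)(q-2)/2=\theta$, we have $b_j^{q-2}\asymp U^{q/2-1}2^{j\alpha\theta}$. Almost everywhere $(\sum_lg_l^2)^{1/2}\le\sum_j|F_j|_2$. Hence Lemma~\ref{lem:lacunary} bounds the integral by a constant times
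\[
U^{q/2-1}\sum_j2^{j\alpha\theta}\sum_l\|P_jg_l\|_{L_2(\nu)}^2\lesssim U^{q/2-1}\sum_l\|g_l\|_{\alpha\theta}^2 .\qedhere
\]
\end{proof}

\begin{lem}[Design]\label{lem:design}
If $K_0$ is sufficiently large, the following event $\mathcal E$ has probability at least $1-1/n$: for all $u\in[\lambda_*,1]$,
\[
\Delta(u):=\|C_u^{-1/2}(\hC-C)C_u^{-1/2}\|\le\tfrac12(\lambda_*/u)^{\alpha/2}\qquad\text{and}\qquad\tr(\hC\hC_u^{-1})\lesssim u^{-p}.
\]
\end{lem}

\begin{proof}
Fix $u$, and put $\phi_x=C_u^{-1/2}k_x$ and $b=A^2u^{-\alpha}$. By \eqref{wEMB}, the centered operator $\xi=\phi_x\otimes\phi_x-CC_u^{-1}$ satisfies $\|\xi\|\le b$ and $\E\xi^2\preceq G:=b(CC_u^{-1}+\Pi)$, where $\Pi$ is any rank-one orthogonal projection. We have $b\le\|G\|\le2b$ and, by \eqref{eq:effdim}, $\tr G/\|G\|\lesssim n$. Theorem~\ref{thm:bernstein} shows that with probability at least $1-2n^{-2}$
\[
\Delta(u)\lesssim b\ell_n+(b\ell_n)^{1/2}\qquad\text{and}\qquad\frac1n\sum_i\|\phi_{x_i}\|_H^2\lesssim u^{-p}+b\ell_n ,
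\]
with constants independent of $K_0$. Now $b\ell_n=(A^2/K_0)(\lambda_*/u)^\alpha$. For large $K_0$ we obtain $\Delta(u)\le\frac14(\lambda_*/u)^{\alpha/2}$. Then $\hC_u^{-1}\preceq2C_u^{-1}$, and so $\tr(\hC\hC_u^{-1})\le\frac2n\sum_i\|\phi_{x_i}\|_H^2\lesssim u^{-p}$. Take a union bound over the $O(\log n)$ values $u=2^i\lambda_*\le1$. Both quantities are non-increasing in $u$, so the claim follows for all $u$.
\end{proof}

On $\mathcal E$ we have $\frac12C_u\preceq\hC_u\preceq\frac32C_u$ for $u\in[\lambda_*,1]$. For a given $\lambda\in[\lambda_*,1]$ define \emph{empirical power norms} by
\[
\|f\|_{\delta,b}:=\|\hC_\lambda^{(1-b)/2}f\|_H .
\]
The L\"owner--Heinz inequality shows that on $\mathcal E$
\begin{equation}\label{eq:heinz}
\|f\|_{\delta,b}\asymp\|C_\lambda^{(1-b)/2}f\|_H\quad(0\le b\le2),\qquad\text{and hence}\qquad\|f\|_b\lesssim\|f\|_{\delta,b}\quad(0\le b\le1).
\end{equation}

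\begin{lem}[Linear Noise]\label{lem:noise}
Fix inputs in $\mathcal E$, a number $u\in[\lambda_*,1]$, and a Borel function $\psi$ with $|\psi(t)|\le2/(t+u)$ for $t\ge0$. With conditional probability at least $1-Ku^{2p/q}\log^2n$,
\[
\|\psi(\hC)S\varepsilon\|_{\gamma,q}^2\lesssim V(u).
\]
\end{lem}

\begin{proof}
For $f\in H$ we have $\|f\|_\kappa^2\le u^{-\kappa}\|C_u^{1/2}f\|_H^2\le2u^{-\kappa}\|\hC_u^{1/2}f\|_H^2$. The operator $Z=\hC_u^{1/2}\psi(\hC)S$ satisfies $ZZ^*\preceq\frac4n\hC\hC_u^{-1}$. Hence the functions $g_l=\frac1nT^{-\gamma/2}\psi(\hC)k_{x_l}$ satisfy the hypothesis of Lemma~\ref{lem:lieb} with $U=8u^{-\kappa}/n$, and $\sum_l\|g_l\|^2_{\alpha\theta}\lesssim u^{-\kappa-p}/n$.

Let $\Phi(\varepsilon)=\|\sum_l\varepsilon_lg_l\|_{L_q(\nu)}$ be the norm in question. Lemma~\ref{lem:eps}(i) and Lemma~\ref{lem:lieb} give
\[
\E\Phi^q\lesssim\int\Bigl(\sum_lg_l^2\Bigr)^{q/2}d\nu\lesssim(u^{-\kappa}/n)^{q/2}u^{-p}=V(u)^{q/2}.
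\]
The function $\Phi$ is convex, and by \eqref{eq:emb} its squared Lipschitz constant is $\lesssim U\asymp u^{2p/q}V(u)$. Lemma~\ref{lem:eps}(ii) and Chebyshev's inequality finish the proof.
\end{proof}

Next we treat the noiseless part. Fix $\lambda\in[\lambda_*,1]$, write $f^*=\sum_ia_ie_i$, and put $f^\circ=\sum_{\mu_i\ge\lambda}a_ie_i\in H$. By \eqref{SRC},
\begin{equation}\label{eq:trunc}
\|C_\lambda^{(1-\beta)/2}f^\circ\|_H^2\le2B^2\qquad\text{and}\qquad\|f^*-f^\circ\|_b^2\le B^2\lambda^{\beta-b}\quad(0\le b\le\beta).
\end{equation}
Let $\bar y_i$ be the labels in use, clipped or not, and put $r_i=\bar y_i-f^\circ(x_i)-\varepsilon_i$. The LS-SVM for these labels splits as
\begin{equation}\label{eq:split}
\hC_\lambda^{-1}S\bar y=\tilde f+\zeta,\qquad\tilde f:=\hC_\lambda^{-1}(\hC f^\circ+Sr),\qquad\zeta:=\hC_\lambda^{-1}S\varepsilon .
\end{equation}

\begin{lem}[Residuals]\label{lem:residual}
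For unclipped labels, $\mathcal E$ and
\begin{equation}\label{eq:residual}
\|\hC_\lambda^{-1/2}Sr\|_H^2\lesssim\lambda^\beta
\end{equation}
hold with probability at least $1-K/(n\lambda^\alpha)$. For the labels and the $\lambda$ of Step~1 they hold with high probability, provided $K_1$ is sufficiently large.
\end{lem}

\begin{proof}
Without clipping, $C_\lambda^{-1/2}Sr$ is the sample mean of $\xi(x)=(f^*-f^\circ)(x)\,C_\lambda^{-1/2}k_x$. For $\|h\|_H\le1$ we have
\[
\langle\E\xi,h\rangle_H=\langle f^*-f^\circ,C_\lambda^{-1/2}h\rangle_{L_2(\nu)}\le B\lambda^{\beta/2}.
\]
Also $\E\|\xi\|_H^2\le A^2B^2\lambda^{\beta-\alpha}$. By Chebyshev's inequality, $\|C_\lambda^{-1/2}Sr\|_H\le2B\lambda^{\beta/2}$ with probability at least $1-A^2/(n\lambda^\alpha)$. This proves the first claim. It also proves the second if $\beta>\alpha$, because $n\lambda^\alpha$ then grows polynomially.

Let $\beta\le\alpha$, so that $\lambda^\alpha=K_0\ell_n$. Since $SS^*=\hC/n$, the left side of \eqref{eq:residual} is at most $\frac1n\sum_ir_i^2$. If $\beta=\alpha$, then $|f^*-f^\circ|\le AB$ by \eqref{EMB}. Theorem~\ref{thm:bernstein}(i) then gives $\frac1n\sum_ir_i^2\lesssim\lambda^\beta+\ell_n\lesssim\lambda^\beta$ with high probability.

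If $\beta<\alpha$, summing \eqref{eq:block} over dyadic blocks gives
\[
f^\circ(x)^2\le B^2\sum_{\mu_i\ge\lambda}\mu_i^\beta e_i^2(x)\lesssim\lambda^{\beta-\alpha}.
\]
Choose $K_1$ so large that $|f^\circ|\le M/2$. As $M$ grows polynomially, $\max_i|\varepsilon_i|\le M/2$ with high probability. Then $f^\circ(x_i)+\varepsilon_i\in[-M,M]$. Clipping is $1$-Lipschitz, so $|r_i|\le\min\{|f^*-f^\circ|(x_i),2M\}$. Theorem~\ref{thm:bernstein}(i) gives $\frac1n\sum_ir_i^2\lesssim\lambda^\beta+M^2\ell_n\lesssim\lambda^\beta$ with high probability.
\end{proof}

\begin{lem}[Noiseless Part]\label{lem:signal}
If $\mathcal E$ and \eqref{eq:residual} hold, then $\|\tilde f\|_{\delta,\beta}\lesssim1$, and $\|\tilde f-f^*\|_b^2\lesssim\lambda^{\beta-b}$ for $0\le b\le\min\{1,\beta\}$.
\end{lem}

\begin{proof}
By \eqref{eq:heinz} and \eqref{eq:trunc}, $\|f^\circ\|_{\delta,\beta}\lesssim1$. By \eqref{eq:residual} and $\hC_\lambda\succeq\lambda$, we have $\|\hC_\lambda^{-1}Sr\|_{\delta,b}^2\lesssim\lambda^{\beta-b}$ for all $b\ge0$. The first claim follows because $\hC\hC_\lambda^{-1}$ is a contraction commuting with $\hC_\lambda$. For the second, write $\tilde f-f^\circ=\hC_\lambda^{-1}Sr-\lambda\hC_\lambda^{-1}f^\circ$. Since $\beta-b\le2$,
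\[
\|\lambda\hC_\lambda^{-1}f^\circ\|_{\delta,b}\le\lambda\,\|\hC_\lambda^{(\beta-b)/2-1}\|\,\|f^\circ\|_{\delta,\beta}\lesssim\lambda^{(\beta-b)/2}.
\]
Now apply \eqref{eq:heinz} and \eqref{eq:trunc}.
\end{proof}

\subsection{Upper Rates}

\begin{proof}[Proof of Theorem~\ref{thm:svm}]
Let $\lambda\in[\lambda_*,1]$ and use \eqref{eq:split} with unclipped labels. Bound $\tilde f-f^*$ by Lemmas~\ref{lem:residual} and \ref{lem:signal} with $b=\kappa$, together with \eqref{eq:emb}. Bound $\zeta$ by Lemma~\ref{lem:noise} with $\psi(t)=1/(t+\lambda)$. With probability at least $1-K/(n\lambda^\alpha)-K\lambda^{2p/q}\log^2n$ we obtain
\begin{equation}\label{eq:finite}
\|f_{D,\lambda}-f^*\|_{\gamma,q}^2\lesssim\lambda^{\beta-\kappa}+V(\lambda)=\lambda^{\beta-\kappa}\Bigl(1+\frac1{n\lambda^{\beta+2p/q}}\Bigr).
\end{equation}
In both cases of the theorem, $\lambda_n\in[\lambda_*,1]$ and the bracket is bounded. In case (i), $n\lambda_n^\alpha=K_0\log n$. In case (ii), $n\lambda_n^\alpha$ grows polynomially.
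\end{proof}

For the rest of this subsection let $q>2$, and let $\lambda$, $J$, and $\lambda_j$ be as in Steps~1 and~2. Then
\begin{equation}\label{eq:lambda}
\lambda\ge\lambda_*,\qquad\ell_n\le\min\{\lambda^\alpha,\lambda^\beta\},\qquad\lambda^{\beta-\kappa}\lesssim R_n .
\end{equation}
The first term of $R_n$ equals $V(n^{-1/(\beta+p)})$, and $V(u/2)\le4V(u)$. If $J\ge1$, the minimality of $J$ therefore gives
\begin{equation}\label{eq:lambda0}
\lambda_0\le2n^{-1/(\beta+p)},\qquad J\lesssim\log n,\qquad V(\lambda_0)\ge R_n/4,\qquad V(\lambda_j)\le4^jR_n .
\end{equation}
The next lemma shows that $\Pi_j\tilde f$ is feasible in \eqref{eq:program}.

\begin{lem}[Feasibility]\label{lem:tube}
Let $J\ge1$, fix inputs in $\mathcal E$, and let $K_2$ be sufficiently large. With high conditional probability,
\[
\Phi_j:=\dist_j\bigl(\hC_\lambda^{-\gamma/2}\Pi_j\zeta\bigr)\le2^{-j}R_n^{1/2}\qquad\text{for all }1\le j\le J .
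\]
\end{lem}

\begin{proof}
Fix $j$. The values of $\hC_\lambda^{-\gamma/2}\Pi_j\zeta$ at the inputs form the vector $w\varepsilon$, where
\[
w_{il}=\tfrac1n\bigl\langle k_{x_i},\hC_\lambda^{-1-\gamma/2}\Pi_jk_{x_l}\bigr\rangle_H .
\]
The matrix $w$ is positive semi-definite with $\|w\|=\|\hC\hC_\lambda^{-1-\gamma/2}\Pi_j\|\le\lambda_j^{-\gamma/2}$. Moreover, $\hC_\lambda^{-1-\gamma/2}\Pi_j\preceq2\lambda_j^{-\gamma/2}\hC_{\lambda_j}^{-1}$. So $\mathcal E$ and \eqref{wEMB} give $w_{ii}\lesssim\lambda_j^{-\gamma/2-\alpha}/n$ and $\tr w\lesssim\lambda_j^{-\gamma/2-p}$. The rows $w_i$ satisfy $|w_i|_\infty\le\max_lw_{ll}$ and $|w_i|_2^2\le\|w\|\,w_{ii}$. Hence
\begin{equation}\label{eq:rows}
|w_i|_\infty\lesssim\frac{\lambda_j^{-\gamma/2-\alpha}}n,\qquad|w_i|_2^2\lesssim\frac{\lambda_j^{-\gamma-\alpha}}n,\qquad\frac1n\sum_i|w_i|_2^2\lesssim\frac{\lambda_j^{-\gamma-p}}n .
\end{equation}
By \eqref{eq:lambda} and \eqref{eq:lambda0}, $j\lambda_j^{-\alpha}/n\lesssim1$. Lemma~\ref{lem:eps}(i) thus gives
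\[
\Pr\bigl(|\langle w_i,\varepsilon\rangle|>t_j\bigr)\le2\exp\Bigl(-\frac{c\,K_2^2\,j}{1+K_2(j\lambda_j^{-\alpha}/n)^{1/2}}\Bigr)\le2e^{-c'K_2j}.
\]
By the Cauchy--Schwarz inequality, the moment bound of order $2q$, and \eqref{eq:rows},
\[
\E\Phi_j^q\lesssim e^{-c'K_2j/2}\,\frac1n\sum_i|w_i|_2^q\lesssim e^{-c'K_2j/2}\,V(\lambda_j)^{q/2}.
\]
The constants do not depend on $K_2$, and $V(\lambda_j)\le4^jR_n$. So we can choose $K_2$ such that $\E\Phi_j\le4^{-j}R_n^{1/2}$ for all $j\ge1$. By Markov's inequality, the $j$-th bound fails with probability at most $2^{-j}$.

For small $j$ we use concentration instead. For $v\in\R^n$, H\"older's inequality and the bounds on $w$ give
\[
\|wv\|_{L_q(\delta)}^2\le\bigl(|wv|_2^2/n\bigr)^{1-\theta}|wv|_\infty^{2\theta}\lesssim\frac{\lambda_j^{-\kappa}}n|v|_2^2\le4^jR_n\lambda_0^{2p/q}|v|_2^2 .
\]
This bounds the Lipschitz constant of the convex function $\varepsilon\mapsto\Phi_j$. Put $\eta=\lambda_0^{2p/q}\log^2n$. Lemma~\ref{lem:eps}(ii) gives $\Var\Phi_j\lesssim4^jR_n\eta$. Since $\E\Phi_j\le\frac12\,2^{-j}R_n^{1/2}$, Chebyshev's inequality bounds the failure probability by $K16^j\eta$. Finally, $\sum_{j\ge1}\min\{2^{-j},K16^j\eta\}\lesssim\eta^{1/5}$, and $\eta$ is polynomially small by \eqref{eq:lambda0}.
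\end{proof}

The constraints in \eqref{eq:program} involve only the sample and the empirical operator. The following lemma transfers such information to the population norm. It holds uniformly in $h$, so it applies to data-dependent functions.

\begin{lem}[Transfer]\label{lem:transfer}
Let $J\ge1$. With high probability, every $h\in H$ with $\Pi_0h=0$ satisfies
\[
\|h\|_{\gamma,q}\lesssim\|\hC_\lambda^{-\gamma/2}h\|_{L_q(\delta)}+R_n^{1/2}\|h\|_{\delta,\beta}.
\]
\end{lem}

\begin{proof}
We work on $\mathcal E$ and assume $\|h\|_{\delta,\beta}=1$. Put $\Gamma=1$ if $\gamma=0$ and $\beta=\alpha$, and otherwise
\[
\Gamma=\sum_{j=0}^J\lambda_j^{(\beta-\gamma-\alpha)/2}.
\]
Write $T^{-\gamma/2}h=g'+g''+g$ with
\[
g'=\bigl(T^{-\gamma/2}-(T+\lambda)^{-\gamma/2}\bigr)h,\qquad g''=\bigl(C_\lambda^{-\gamma/2}-\hC_\lambda^{-\gamma/2}\bigr)h,\qquad g=\hC_\lambda^{-\gamma/2}h .
\]
By \eqref{eq:emb}, the lemma follows from four estimates:
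\begin{gather*}
\text{(a) }\ \|g'\|_{\alpha\theta}^2\lesssim R_n,\qquad\text{(b) }\ \|g''\|_{\alpha\theta}\lesssim\ell_n^{1/q}\Gamma,\\
\text{(c) }\ \|g\|_{L_q(\nu)}\lesssim\|g\|_{L_q(\delta)}+\ell_n^{1/q}\Gamma,\qquad\text{(d) }\ \ell_n^{2/q}\Gamma^2\lesssim R_n .
\end{gather*}

(a) Let $c_i=\langle h,\mu_i^{1/2}e_i\rangle_H$. We use $1-z^{\gamma/2}\le1-z$ on $[0,1]$, together with $\kappa\le1$ and $\beta-\kappa\le2$:
\[
\|g'\|_{\alpha\theta}^2\le\sum_i\mu_i^{1-\kappa}\Bigl(\frac{\lambda}{\mu_i+\lambda}\Bigr)^2c_i^2\le\lambda^{\beta-\kappa}\sum_i(\mu_i+\lambda)^{1-\beta}c_i^2 .
\]
The last sum is bounded by \eqref{eq:heinz}, so (a) follows from \eqref{eq:lambda}.

(b) For $\gamma=0$ we have $g''=0$. For $\gamma>0$, the integral formula for fractional powers and the resolvent identity give
\[
g''=\frac{\sin(\pi\gamma/2)}{\pi}\sum_{j=1}^J\int_0^\infty s^{-\gamma/2}\,C_{\lambda+s}^{-1}(\hC-C)\hC_{\lambda+s}^{-1}\Pi_jh\,ds .
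\]
Fix $j$ and $s$, and put $u=\lambda+s$ and $v=\min\{u,\lambda_j\}\in[\lambda_*,1]$. Then
\[
\|C_u^{-1}(\hC-C)\hC_u^{-1}\Pi_jh\|_{\alpha\theta}\le\|C^{(1-\alpha\theta)/2}C_u^{-1}C_v^{1/2}\|\cdot\Delta(v)\cdot\|C_v^{1/2}\hC_u^{-1}\Pi_jh\|_H .
\]
The first factor is at most $u^{-\alpha\theta/2}$, because $v\le u$. The second is at most $(\lambda_*/v)^{\alpha/q}$, because $q>2$. For the third, note that $C_v\preceq2\hC_v$ and $\|\Pi_jh\|_H\lesssim\lambda_j^{(\beta-1)/2}$. On $\ran\Pi_j$ we have $\hC_v\preceq3\lambda_j$ and $\hC_u\succeq\max\{u,\lambda_j\}$. So the third factor is $\lesssim\lambda_j^{\beta/2}/\max\{u,\lambda_j\}$.

These three bounds do not decrease if $u$ is replaced by $s$. Hence the $j$-th integral has $\alpha\theta$-norm at most a constant times
\[
\lambda_*^{\alpha/q}\lambda_j^{\beta/2}\Bigl(\lambda_j^{-1}\int_0^{\lambda_j}s^{-\kappa/2-\alpha/q}\,ds+\lambda_j^{-\alpha/q}\int_{\lambda_j}^\infty s^{-\kappa/2-1}\,ds\Bigr)\lesssim\ell_n^{1/q}\lambda_j^{(\beta-\gamma-\alpha)/2}.
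\]
Here we used $\kappa>0$ and $(\gamma+\alpha)/2=\kappa/2+\alpha/q<1$. Summing over $j$ gives (b).

(c) Put $b=\beta-\gamma\in(0,2]$ and consider the deterministic operator $W=\lambda_0^{-b}C_\lambda+C_\lambda^{1-b}$. We have $\|g\|_{\delta,b}=1$. Since $\Pi_0g=0$, also $\|g\|_{\delta,0}^2\le\lambda_0^b$. So \eqref{eq:heinz} gives $\|W^{1/2}g\|_H\lesssim1$. Moreover, $g(x)=\langle W^{1/2}g,W^{-1/2}k_x\rangle_H$. By Lemma~\ref{lem:sampling}, estimate (c) holds with high probability for all $h$ at once, provided $\|W^{-1/2}k_x\|_H\lesssim\Gamma$ almost surely.

If $\gamma=0$ and $\beta=\alpha$, then $W^{-1}\preceq C_\lambda^{\alpha-1}$, and so $\|W^{-1/2}k_x\|_H^2\le\sum_i\mu_i^\alpha e_i^2(x)\le A^2$. Otherwise, let $z=\mu_i+\lambda$, and let $j\ge0$ be the smallest index with $\lambda_j\le z$. Then $\min\{z,\lambda_0\}\le2\lambda_j$ and $\mu_i+\lambda_j\le2z$. The $i$-th eigenvalue of $W^{-1}$ is therefore at most
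\[
\frac{\min\{z,\lambda_0\}^b}{z}\le\frac{8\lambda_j^b}{\mu_i+\lambda_j}.
\]
Hence $W^{-1}\preceq8\sum_{j=0}^J\lambda_j^bC_{\lambda_j}^{-1}$, and \eqref{wEMB} gives $\|W^{-1/2}k_x\|_H^2\lesssim\sum_j\lambda_j^{b-\alpha}\le\Gamma^2$.

(d) Recall that $2/q=1-\theta$. If $\beta<\gamma+\alpha$, then \eqref{eq:lambda} gives
\[
\ell_n^{1-\theta}\Gamma^2\lesssim\lambda^{\alpha(1-\theta)}\lambda^{\beta-\gamma-\alpha}=\lambda^{\beta-\kappa}\lesssim R_n .
\]
If $\beta=\gamma+\alpha$, the second term of $R_n$ is $\ell_n^{(1-\theta)\alpha/\beta}$. For $\gamma=0$ this equals $\ell_n^{1-\theta}\Gamma^2$. For $\gamma>0$ we have $\alpha/\beta<1$ and $\Gamma\lesssim\log n$, which suffices.

If $\beta>\gamma+\alpha$, then \eqref{eq:lambda0} gives $\lambda_0^{-\kappa-2p/q}\ge nR_n/4\ge\ell_n^{-\kappa/\beta}/4$. Since $\kappa+2p/q\le\gamma+\alpha$ and $\kappa\ge\theta(\gamma+\alpha)$, it follows that $\lambda_0\lesssim\ell_n^{\theta/\beta}$. Therefore
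\[
\ell_n^{1-\theta}\Gamma^2\lesssim\ell_n^{1-\theta}\lambda_0^{\beta-\gamma-\alpha}\lesssim\ell_n^{1-\theta(\gamma+\alpha)/\beta}\le\ell_n^{1-\kappa/\beta}\le R_n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:split}, $\bar f=\tilde f+\zeta$. Hence
\begin{equation}\label{eq:decomp}
\hat f_D-f^*=(\tilde f-f^*)+\Pi_0\zeta+h,\qquad h:=\sum_{j=1}^J(h_j-\Pi_j\tilde f).
\end{equation}
By Lemmas~\ref{lem:residual} and \ref{lem:signal}, \eqref{eq:emb}, and \eqref{eq:lambda}, we have $\|\tilde f-f^*\|_{\gamma,q}^2\lesssim R_n$ with high probability. Next, $\Pi_0\zeta=\psi(\hC)S\varepsilon$ with $\psi(t)=\mathbf 1_{\{t+\lambda\ge\lambda_0\}}/(t+\lambda)\le2/(t+\lambda_0)$. So Lemma~\ref{lem:noise} gives $\|\Pi_0\zeta\|_{\gamma,q}^2\lesssim V(\lambda_0)\le R_n$ with high probability. If $J=0$, we are done.

Let $J\ge1$ and work also on the events of Lemmas~\ref{lem:tube} and \ref{lem:transfer}. Then $\Pi_j\tilde f$ is feasible in \eqref{eq:program}. Thus $\|h_j\|_H\le\|\Pi_j\tilde f\|_H$ and $\|\Pi_jh\|_H\le2\|\Pi_j\tilde f\|_H$. The spectrum of $\hC_\lambda$ varies by at most a factor $2$ on each block, and the blocks are orthogonal. So Lemma~\ref{lem:signal} yields
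\begin{equation}\label{eq:hbeta}
\|h\|_{\delta,\beta}^2=\sum_{j=1}^J\|\Pi_jh\|_{\delta,\beta}^2\lesssim\|\tilde f\|_{\delta,\beta}^2\lesssim1 .
\end{equation}
By Lemma~\ref{lem:transfer}, it remains to show $\|\sum_jg_j\|_{L_q(\delta)}^2\lesssim R_n$ for $g_j=\hC_\lambda^{-\gamma/2}\Pi_jh$.

We have $g_j=\hC_\lambda^{-\gamma/2}\Pi_j\zeta-\hC_\lambda^{-\gamma/2}(\Pi_j\bar f-h_j)$, and $\dist_j$ is at most $2^{-j}R_n^{1/2}$ for both terms. With $v_j=\min\{|g_j|,2t_j\}$ it follows that
\[
\sum_j\bigl\||g_j|-v_j\bigr\|_{L_q(\delta)}\le2R_n^{1/2}.
\]
Furthermore,
\[
\|v_j\|_{L_2(\delta)}^2\le\langle g_j,\hC g_j\rangle_H\le\|\Pi_jh\|_{\delta,\gamma}^2\lesssim\lambda_j^{\beta-\gamma}\|\Pi_jh\|_{\delta,\beta}^2 .
\]
Since $t_{j+1}\ge2^{\alpha/2}t_j$, we can apply Lemma~\ref{lem:lacunary} at each $x_i$. With \eqref{eq:hbeta} this gives
\[
\Bigl\|\sum_jv_j\Bigr\|_{L_q(\delta)}^2\lesssim\Bigl(\max_jt_j^{q-2}\lambda_j^{\beta-\gamma}\Bigr)^{2/q}\asymp\max_{1\le j\le J}\,(j/n)^\theta\lambda_j^\omega,\qquad\omega:=\beta(1-\theta)-\kappa .
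\]
If $\omega>0$, then $j^\theta2^{-j\omega}$ is bounded, and by \eqref{eq:lambda0} the maximum is
\[
\lesssim n^{-\theta}\lambda_0^\omega\lesssim n^{-\theta-\frac{\omega}{\beta+p}}=n^{-\frac{\beta-\kappa+p\theta}{\beta+p}}\le R_n .
\]
If $\omega\le0$, then by \eqref{eq:lambda} and \eqref{eq:lambda0} it is $\lesssim\ell_n^\theta\lambda^\omega\le\lambda^{\beta\theta+\omega}=\lambda^{\beta-\kappa}\lesssim R_n$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:power}]
If the first term of $R_n$ dominates, then $\lambda\,n^{1/(\beta+p)}\to0$ by \eqref{eq:lambda}. Hence $J\ge1$ and $V(\lambda_0)\asymp R_n$, that is, $\lambda_0\asymp n^{-1/(\beta+p)}$. The three terms in \eqref{eq:decomp} have squared $b$-norms of order at most $\lambda^{\beta-b}$, $\lambda_0^{-b-p}/n$, and $\lambda_0^{\beta-b}$. These bounds follow, in turn, from Lemma~\ref{lem:signal}, from Lemma~\ref{lem:noise} for the $(b,2)$-norm, and from \eqref{eq:heinz} and \eqref{eq:hbeta} with $\Pi_0h=0$.
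\end{proof}

\subsection{Lower Rates}

We use a kernel whose eigenfunctions have disjoint supports. For $j\ge1$, \emph{level $j$} consists of $m=\lfloor2^{jp/\alpha}\rfloor$ disjoint intervals $I_l\subseteq[0,1)$ of length $w=2^{-j}$, the functions $e_l=w^{-1/2}\mathbf 1_{I_l}$, and the eigenvalue $\mu=w^{1/\alpha}$. Note that $m\asymp\mu^{-p}$.

If $p<\alpha$, the total length of all levels $j\ge j_0$ is at most $1$ for some $j_0$. We then use all these levels and choose all intervals disjoint. If $p=\alpha$, we use only the one level needed in the argument at hand. Let $k(x,x')$ be the sum of $\mu\,e_l(x)e_l(x')$ over the chosen intervals. Then $k\le1$, \eqref{EMB} holds with $A=1$, and \eqref{EVD} holds with $Q$ depending only on $p$ and $\alpha$. For $p<\alpha$ we have $\mu_i\asymp i^{-1/p}$.

Fix a level. H\"older's inequality gives $|\langle g,e_l\rangle_{L_2(\nu)}|\le w^{\theta/2}\|g\mathbf 1_{I_l}\|_{L_q(\nu)}$. Applied to $g=T^{-\gamma/2}f$, this yields
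\begin{equation}\label{eq:seq}
\|f\|_{\gamma,q}^2\ge\mu^{-\kappa}|a|_q^2,\qquad a=\bigl(\langle f,e_l\rangle_{L_2(\nu)}\bigr)_{l\le m},
\end{equation}
with equality for $f_a:=\sum_la_le_l$. Let $P_a$ be the distribution with marginal $\nu$, regression function $f_a$, and Gaussian noise of standard deviation $\bar\sigma=\min\{\sigma,L\}$. It satisfies \eqref{MOM} by \cite[Lemma~6.13]{FS}, and it satisfies \eqref{SRC} if $|a|_2^2\le B^2\mu^\beta$. The Kullback--Leibler divergence of $P_a^n$ from $P_0^n$ is $n|a|_2^2/(2\bar\sigma^2)$.

We use the following consequence of \cite[Theorem~2.5]{Tsy}. Suppose that $0=a^{(0)},a^{(1)},\dots,a^{(N)}$ give functions at mutual distance at least $2\rho$ in some norm, and that all divergences from $P_0^n$ are at most $(\log N)/16$. If $N$ exceeds an absolute constant, then every method has error at least $\rho$ with probability at least $1/2$ under one of the $P_{a^{(i)}}$.

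\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) It suffices to prove the bound for each of the three terms separately and to use the largest. Below, $c_0>0$ is a sufficiently small constant and $\mathbf u_1,\dots,\mathbf u_m$ are the unit vectors of $\R^m$.

\emph{First term.} Choose a level with $\mu\asymp n^{-1/(\beta+p)}$, so that $m/n\asymp\mu^\beta$. By the Gilbert--Varshamov bound \cite[Lemma~2.9]{Tsy}, there are $N+1$ strings in $\{0,1\}^m$, including zero, with $N\ge2^{m/8}$ and mutual Hamming distances at least $m/8$. Multiply them by $c_0n^{-1/2}$. Then \eqref{SRC} and the divergence condition hold. By \eqref{eq:seq}, the squared distances are
\[
\gtrsim\mu^{-\kappa}m^{2/q}/n\asymp n^{-\frac{\beta-\kappa+p\theta}{\beta+p}} .
\]

\emph{Second term.} Choose a level with $\mu\asymp\ell_n^{1/\beta}$, so that $\log m\asymp\log n$. Take $N=m$ and $a^{(l)}=c_0\ell_n^{1/2}\mathbf u_l$. Again both conditions hold, and the squared distances are $\gtrsim\mu^{-\kappa}\ell_n\asymp\ell_n^{(\beta-\kappa)/\beta}$.

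\emph{Third term.} Choose the level with $\tau/(4n)<w\le\tau/(2n)$, and take $a=\pm B\mu^{\beta/2}\mathbf u_1$. With probability $(1-w)^n\ge e^{-\tau}$ no input lies in $I_1$. On this event the data have the same law for both signs. For one of the signs, the squared error is therefore at least $B^2\mu^{\beta-\kappa}\asymp(\tau/n)^{(\beta-\kappa)/\alpha}$ with probability at least $e^{-\tau}/2$.

(ii) If $\beta+2p/q\le\alpha$, apply (i) with $\tau=1$. Otherwise choose a level with $\mu\asymp n^{-1/(\beta+2p/q)}$, so that $m^{2/q}/n\asymp\mu^\beta$. By linearity, $\hat a_l:=\langle f_D,e_l\rangle_{L_2(\nu)}=\langle W_l,y\rangle$, where $W_l\in\R^n$ depends only on the inputs. By \eqref{eq:seq}, it suffices to find an admissible $a$ for which $|\hat a-a|_q^2\gtrsim\mu^\beta$ with $P_a^n$-probability at least $1/32$.

Put $z_l=(e_l(x_i))_{i\le n}$, and call $l$ \emph{damped} if $\langle W_l,z_l\rangle\le1/2$. Suppose first that, with probability at least $1/4$, at least $m/4$ indices are damped. Then some fixed $l$ is damped with probability at least $1/16$. Take $a=B\mu^{\beta/2}\mathbf u_l$. Whenever $l$ is damped, $\hat a_l\le a_l/2$ with conditional probability at least $1/2$. This proves the claim in this case.

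In the other case take $a=0$. Since $\E|z_l|_2^2=n$, we have $\sum_l|z_l|_2^2\le2nm$ with probability at least $1/2$. So with probability at least $1/4$ there are at least $m/2$ undamped indices with $|z_l|_2^2\le8n$. For each of them $|W_l|_2^2\ge1/(32n)$. As $\hat a_l$ is conditionally Gaussian, $\hat a_l^2\ge\bar\sigma^2/(128n)$ with conditional probability at least $1/2$. By Markov's inequality, with conditional probability at least $1/3$ this holds for at least a quarter of these indices. Thus $|\hat a|_q^2\gtrsim m^{2/q}/n$ with probability at least $1/12$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:infty}]
Let $\mu=n^{-1/(\beta+p)}$ and $m=\lfloor\mu^{-p}\rfloor$. Let $\nu$ spread the mass $m\mu^\alpha\le1$ uniformly over the unit sphere of $\R^m$ and put the rest at the origin. The kernel $\mu^{1-\alpha}\langle x,x'\rangle$ on the unit ball has the $m$-fold eigenvalue $\mu$, with orthonormal eigenfunctions $e_l(x)=\mu^{-\alpha/2}\langle x,\mathbf u_l\rangle$. So \eqref{EVD} and \eqref{EMB} hold with $Q=A=1$, and $\|f_a\|_{L_\infty(\nu)}^2=\mu^{-\alpha}|a|_2^2$. The hypotheses used for the first term above now have squared $L_\infty$-distances $\gtrsim\mu^{-\alpha}m/n\asymp n^{-(\beta-\alpha)/(\beta+p)}$.
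\end{proof}

\appendix
\section{Auxiliary Results and Concentration Inequalities}

\begin{lem}\label{lem:lacunary}
Let $q>2$ and $\rho>1$. If $b_{j+1}\ge\rho\,b_j>0$ and $0\le v_j\le b_j$ for all $j$, then
\[
\Bigl(\sum_jv_j\Bigr)^q\le K(q,\rho)\sum_jb_j^{q-2}v_j^2 .
\]
\end{lem}

\begin{proof}
It suffices to treat finite sums with $s=\sum_jv_j>0$. Put $c=(1-1/\rho)/2$. The terms with $b_j\le cs$ contribute at most $s/2$ to $s$. The Cauchy--Schwarz inequality for the other terms gives
\[
\frac{s^2}4\le\Bigl(\sum_jb_j^{q-2}v_j^2\Bigr)\sum_{b_j>cs}b_j^{2-q}\le\Bigl(\sum_jb_j^{q-2}v_j^2\Bigr)\frac{(cs)^{2-q}}{1-\rho^{2-q}} .\qedhere
\]
\end{proof}

Part (i) of the next theorem is the Chernoff bound obtained from $\E e^{\xi/b}\le e^{2\E\xi/b}$. Part (ii) is Minsker's inequality \cite{Min} in the form given by Lin and Cevher \cite{LC}; see also the proof of \cite[Theorem~A.3]{FS}.

\begin{thm}[Bernstein Inequalities]\label{thm:bernstein}
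Let $\xi,\xi_1,\dots,\xi_n$ be independent and identically distributed, and let $0<\eta<1$.
\begin{enumerate}
\item If $0\le\xi\le b$, then $\frac1n\sum_i\xi_i\le2\E\xi+b\log(1/\eta)/n$ with probability at least $1-\eta$.
\item Let $\xi$ be a centered self-adjoint Hilbert--Schmidt operator on a separable Hilbert space with $\|\xi\|\le b$ and $\E\xi^2\preceq G$, where $G\neq0$ is of trace class. Put $z=\log\bigl(4\tr G/(\eta\|G\|)\bigr)$. Then, with probability at least $1-\eta$,
\[
\Bigl\|\frac1n\sum_i\xi_i\Bigr\|\le\frac{2bz}{3n}+\sqrt{\frac{2\|G\|z}n}.
\]
\end{enumerate}
\end{thm}

\begin{lem}\label{lem:eps}
Let $\varepsilon_1,\dots,\varepsilon_n$, $n\ge2$, be independent and centered, with $\E|\varepsilon_i|^m\le\frac12m!\,\sigma^2L^{m-2}$ for all integers $m\ge2$.
\begin{enumerate}
\item For $w\in\R^n$ and $t>0$,
\[
\Pr\bigl(|\langle w,\varepsilon\rangle|>t\bigr)\le2\exp\Bigl(-\frac{t^2}{2\sigma^2|w|_2^2+2L|w|_\infty t}\Bigr).
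\]
Moreover, $\E|\langle w,\varepsilon\rangle|^m\le K(m,\sigma,L)\,|w|_2^m$ for every real $m\ge1$.
\item If $\Phi:\R^n\to\R$ is convex and $\Lambda$-Lipschitz for $|\cdot|_2$, then $\Var\Phi(\varepsilon)\le K(\sigma,L)\,\Lambda^2\log^2n$.
\end{enumerate}
\end{lem}

\begin{proof}
The tail bound is Bernstein's inequality \cite[Section~2.8]{BLM}. Integrating it gives the moment bound. With a union bound it also gives $\E\max_i\varepsilon_i^2\lesssim\log^2n$.

For (ii), let $\varepsilon^{(i)}$ be $\varepsilon$ with $\varepsilon_i$ replaced by an independent copy $\varepsilon_i'$. Let $s$ be a subgradient of $\Phi$ at $\varepsilon$, so that $|s|_2\le\Lambda$. By convexity, $\Phi(\varepsilon)-\Phi(\varepsilon^{(i)})\le s_i(\varepsilon_i-\varepsilon_i')$. The Efron--Stein inequality \cite[Theorem~3.1]{BLM} yields
\[
\Var\Phi(\varepsilon)\le\sum_i\E\bigl(\Phi(\varepsilon)-\Phi(\varepsilon^{(i)})\bigr)_+^2\le\Lambda^2\,\E\max_i(\varepsilon_i-\varepsilon_i')^2 .\qedhere
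\]
\end{proof}

\begin{lem}[Sampling Inequality]\label{lem:sampling}
Let $q>2$ and $n\ge3$, and let $\phi:X\to H$ be measurable with $\|\phi\|_H\le\Gamma$ $\nu$-almost surely. With probability at least $1-1/n$, all functions $g=\langle a,\phi(\cdot)\rangle_H$, $a\in H$, satisfy
\[
\|g\|_{L_q(\nu)}\le K(q)\bigl(\|g\|_{L_q(\delta)}+\ell_n^{1/q}\,\Gamma\,\|a\|_H\bigr).
\]
\end{lem}

\begin{proof}
By homogeneity let $\Gamma=\|a\|_H=1$. It suffices to treat $a$ in the span of the first $N$ vectors of a basis, with a constant independent of $N$. Indeed, the corresponding events decrease in $N$, and both sides of the inequality are continuous in $a$. So let $H=\R^N$.

Fix $u\in(0,1]$. Let $\pi_a$ be the Gaussian measure with mean $a$ and covariance $u^2/(2\log(2n))$ times the identity. For $\|\phi(x)\|\le1$ we have $\pi_a\{w:|\langle w-a,\phi(x)\rangle|>u\}\le1/n$. So the sets $Z_w=\{x:|\langle w,\phi(x)\rangle|>2u\}$ satisfy
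\[
\int\nu(Z_w)\,d\pi_a(w)\ge\nu(|g|>3u)-\frac1n,\qquad\int\delta(Z_w)\,d\pi_a(w)\le\delta(|g|>u)+\frac1n .
\]
Put $\Psi(w)=n\nu(Z_w)/2-n\delta(Z_w)$. Since $n\delta(Z_w)$ is binomial and $1-1/e\ge1/2$, we have $\E e^{\Psi(w)}\le1$ for each $w$. By Markov's inequality, $\int e^\Psi d\pi_0\le n^2$ with probability at least $1-n^{-2}$. On this event the Donsker--Varadhan inequality gives, for all unit vectors $a$,
\[
\int\Psi\,d\pi_a\le\mathrm{KL}(\pi_a,\pi_0)+2\log n=\frac{\log(2n)}{u^2}+2\log n .
\]
Consequently,
\[
\nu(|g|>3u)\le2\,\delta(|g|>u)+K\ell_n/u^2 .
\]
With probability at least $1-1/n$ this holds for all $u=2^{-l}\in[1/n,1]$ at once. As $|g|\le1$, summing over these $u$ gives
\[
\|g\|_{L_q(\nu)}^q\le(6/n)^q+\sum_u(6u)^q\,\nu(|g|>3u)\lesssim\|g\|_{L_q(\delta)}^q+\ell_n\sum_uu^{q-2}.
\]
The last sum is bounded because $q>2$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BM} G.~Blanchard and N.~M\"ucke. Optimal rates for regularization of statistical inverse learning problems. \emph{Found. Comput. Math.} 18, 2018.
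\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CD} A.~Caponnetto and E.~De~Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.
\bibitem{CCL} Y.~Cheng, Z.~Chen, and Q.~Lin. Optimal confidence band for kernel gradient flow estimator. arXiv:2605.05768, 2026.
\bibitem{CGKPP} G.~Cleanthous, A.~Georgiadis, G.~Kerkyacharian, P.~Petrushev, and D.~Picard. Kernel and wavelet density estimators on manifolds and more general metric spaces. \emph{Bernoulli} 26, 2020.
\bibitem{DJ} B.~Delyon and A.~Juditsky. On minimax wavelet estimators. \emph{Appl. Comput. Harmon. Anal.} 3, 1996.
\bibitem{DJKP} D.~Donoho, I.~Johnstone, G.~Kerkyacharian, and D.~Picard. Density estimation by wavelet thresholding. \emph{Ann. Statist.} 24, 1996.
\bibitem{FS} S.~Fischer and I.~Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. \emph{J. Mach. Learn. Res.} 21, 2020. Statements are numbered as in arXiv:1702.07254.
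\bibitem{GBL} F.~G\"obel, G.~Blanchard, and U.~von Luxburg. Construction of tight frames on graphs and application to denoising. In \emph{Handbook of Big Data Analytics}, Springer, 2018.
\bibitem{GLM} M.~Grasmair, H.~Li, and A.~Munk. Variational multiscale nonparametric regression: smooth functions. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 54, 2018.
\bibitem{GR} O.~Gu\'edon and M.~Rudelson. $L_p$-moments of random vectors via majorizing measures. \emph{Adv. Math.} 208, 2007.
\bibitem{HL} Y.~Hou and Y.~Li. Kernel ridge regression over H\"older classes: function and derivative losses. arXiv:2607.26065, 2026.
\bibitem{JCO} K.-S.~Jun, A.~Cutkosky, and F.~Orabona. Kernel truncated randomized ridge regression: optimal rates and low noise acceleration. \emph{NeurIPS}, 2019.
\bibitem{LST} J.~Langford and J.~Shawe-Taylor. PAC-Bayes \& margins. \emph{NIPS}, 2002.
\bibitem{Lieb} E.~H.~Lieb. An $L^p$ bound for the Riesz and Bessel potentials of orthonormal functions. \emph{J. Funct. Anal.} 51, 1983.
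\bibitem{LC} J.~Lin and V.~Cevher. Optimal convergence for distributed learning with stochastic gradient methods and spectral algorithms. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{LRRC} J.~Lin, A.~Rudi, L.~Rosasco, and V.~Cevher. Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. \emph{Appl. Comput. Harmon. Anal.} 48, 2020.
\bibitem{McA} D.~McAllester. Simplified PAC-Bayesian margin bounds. \emph{COLT}, 2003.
\bibitem{Min} S.~Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statist. Probab. Lett.} 127, 2017.
\bibitem{Nem} A.~Nemirovski. Nonparametric estimation of smooth regression functions. \emph{Soviet J. Comput. Systems Sci.} 23, 1985.
\bibitem{Rumin} M.~Rumin. Spectral density and Sobolev inequalities for pure and mixed states. \emph{Geom. Funct. Anal.} 20, 2010.
\bibitem{SS} I.~Steinwart and C.~Scovel. Mercer's theorem on general domains: on the interaction between measures, kernels, and RKHSs. \emph{Constr. Approx.} 35, 2012.
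\bibitem{Tsy} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{TZ} R.~Tuo and L.~Zou. Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248, 2024.
\bibitem{WW} C.~Wang and Y.~Wang. Random projections for spectral algorithms: optimal rates in Sobolev norms. arXiv:2610.30948, 2026.
\bibitem{ZLL} H.~Zhang, Y.~Li, and Q.~Lin. On the optimality of misspecified spectral algorithms. \emph{J. Mach. Learn. Res.} 25, 2024.
\end{thebibliography}

\end{document}
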